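\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\title{A Universal Error Floor for Repeated Fine-Tuning of Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear model with $d$ weights that is fine-tuned repeatedly. Each round runs stochastic mirror descent from the current weights until a fresh batch of $n$ noisy samples is interpolated. For $d/n\to\kappa>1$ and noise variance $\sigma^2$, a well-chosen mirror can bring the excess error of one round down to $\sigma^2/(\kappa-1)$. We prove that this advantage cannot last. For every mirror, even one built with knowledge of the ground truth, the long-run excess error is almost surely at least $\frac{\kappa}{\kappa-1}\sigma^2-o(1)$. Preconditioned SGD attains this value. The bound is universal: it holds for all covariances and for a broad class of non-Gaussian data and noise. For Gaussian data and noise, a floor of $(1-o(1))\sigma^2$ persists however large $d/n$ is, so benign overfitting does not survive repetition. The proof uses the fact that a round of fine-tuning is an involution, together with a sharp bound on the information that an interpolator carries about its inputs.
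\end{abstract}

\section{Introduction}

A deployed model is rarely fine-tuned only once. New target data keep arriving, and the output of one round becomes the pretrained model of the next. An overparametrized model can fit each batch exactly, noise included, and the optimizer decides where that noise is stored. In a single round this decision matters a great deal, since a suitable optimizer hides the noise in directions that barely affect predictions. Can it keep doing so? Is there an implicit bias whose advantage survives many rounds?

We answer this question for linear regression. When stochastic mirror descent (SMD) with mirror $g$ starts at $w_{t-1}$ and converges to an interpolator of the batch $(X_t,y_t)$, its limit is \cite{gunasekar,azizan}
\begin{equation}\label{eq:round}
w_t=\arg\min_w D_g(w,w_{t-1})\quad\text{s.t.}\quad X_tw=y_t,
\end{equation}
where $D_g$ is the Bregman divergence. Ghane, Akhtiamov and Hassibi \cite{ghane} analyze one such round. For SGD started from a white perturbation of the ground truth, they relate the excess errors $e_a$ before and $e_p$ after fine-tuning by
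\begin{equation}\label{eq:source}
e_p\ \ge\ \frac{\sigma^2}{\kappa-1}+\frac{\kappa-1}{\kappa}\,e_a,
\end{equation}
with equality for scalar covariance. The right-hand side has the fixed point
\[
e_\star:=\frac{\kappa}{\kappa-1}\,\sigma^2=\frac{\sigma^2}{\kappa-1}+\sigma^2 .
\]
Inequality \eqref{eq:source} cannot be iterated, because the error is in general no longer white after one round. For other mirrors it is false, and there are mirrors that keep the error near $e_\star/\kappa$ for any prescribed number of rounds. We show that $e_\star$ is nevertheless a floor for the long-run error of every mirror.

The reason is that \eqref{eq:round} can be undone. If $w_t$ is fine-tuned on the same inputs, with the old predictions $X_tw_{t-1}$ as labels, the result is $w_{t-1}$. A round therefore exchanges the labels for the predictions and destroys no information. The weights cannot accumulate entropy forever, so the entropy that enters as label noise has to leave as prediction error.

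\subsection{Related Works}

For a single round, Muthukumar et al.\ \cite{muthukumar} identified the best possible interpolator, whose excess error is $\sigma^2/(\kappa-1)$ in the Gaussian proportional limit. Varma and Hassibi \cite{varma} optimized over separable convex potentials for Gaussian data and a given signal distribution. When $d\gg n$, the error can vanish under a favorable covariance \cite{bartlett} or a favorable norm \cite{donhauser}. As far as we know, the one-round bound of \cite{muthukumar} was the only lower bound on the long-run error valid for all mirrors. We improve it by the optimal factor $\kappa$.

The closest work on many rounds is by Lin et al.\ \cite{lin}. For SGD with isotropic Gaussian data they compute the expected error exactly, and for identical tasks it tends to $\sigma^2d/(d-n-1)$. Our result says that no mirror and no covariance improves on this value asymptotically. Evron et al.\ \cite{evron22,evron25} study the Euclidean iteration for jointly realizable tasks. In adaptive filtering it is a form of the affine projection algorithm, whose steady state is analyzed through an energy identity \cite{shin}. In numerical analysis \eqref{eq:round} is the block Bregman--Kaczmarz method, and upper bounds under noise are known for its single-row versions \cite{needell,schopfer}.

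Manoj and Srebro \cite{manoj} analyze interpolating classifiers by separating the information they store about labels from the information they store about inputs; see also \cite{nikolaou}. We determine the minimum of the second quantity for linear regression.

Our proofs borrow several ideas. Entropy production is a relative entropy between a process and its reversal in statistical physics \cite{kawai}, and entropy balances underlie Bode-type limits in control \cite{martins}. Reeves and Pfister \cite{reeves} combined the chain rule over samples with a conditional central limit theorem, for Gaussian designs. Gaussian side information that controls a posterior covariance comes from Eldan \cite{eldan}, in the form given in \cite{elalaoui}.

\subsection{Outline of the Paper}

Section \ref{sec:form} describes the model and our contributions. Section \ref{sec:main} states the main theorems. Section \ref{sec:app} draws consequences for transfer learning, and Section \ref{sec:con} concludes. The proofs are in the appendices.

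\section{Problem Formulation}\label{sec:form}

\subsection{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $X^+$ for the pseudoinverse, $I(\cdot\,;\cdot)$ for mutual information and $\KL$ for relative entropy. Logarithms are natural, and $\log^{\pm}$ are the positive and negative parts of $\log$. The letters $\Pi$ and $Q$ denote orthogonal projections.

\begin{definition}
A mirror is a differentiable, strictly convex function $g:\R^d\to\R$. Its Bregman divergence is $D_g(w,w')=g(w)-g(w')-\nabla g(w')^T(w-w')$.
\end{definition}

The function $D_g(\cdot,w')$ is strictly convex and attains its minimum, so it is coercive. Hence \eqref{eq:round} has a unique solution when $X_t$ has full row rank. SGD corresponds to $g=\|\cdot\|^2$, and $\|\cdot\|_p^p$ is a mirror for every $1<p<\infty$.

\subsection{The Setting}

The batches $(X_t,y_t)\in\R^{n\times d}\times\R^n$, with $n<d$, are i.i.d.\ and independent of $w_0$. They satisfy
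\[
y_t=X_tw_*+z_t .
\]
The rows of $X_t$ are i.i.d.\ copies of a vector $x$ with $\E xx^T=R\succ0$, and $a=R^{-1/2}x$ is the whitened row. The noise $z_t$ is independent of $X_t$. The generalization error after round $t$ is
\[
e_t=(w_t-w_*)^TR\,(w_t-w_*).
\]
This is the \emph{excess} error: the mean squared error on a noisy test label is $\sigma^2+e_t$.

\begin{definition}
The long-run error is $e_\infty=\liminf_{T\to\infty}(e_1e_2\cdots e_T)^{1/T}$.
\end{definition}

A lower bound on $e_\infty$ is also a lower bound on $\liminf_T\frac1T\sum_{t\le T}e_t$.

\subsection{Our Contributions}

\textbf{A sharp floor for all mirrors.} We prove that $e_\infty\ge e_\star-o(1)$ almost surely. The mirror need not be separable, strongly convex or twice differentiable.

\textbf{Universality.} The same constant applies to non-Gaussian noise and to rows with dependent coordinates, provided that their quadratic forms concentrate as in \cite{ghane}. The covariance is unrestricted.

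\textbf{Other regimes.} We give a non-asymptotic floor for all $n<d$, and we bound the number of rounds for which a smooth mirror can stay below $e_\star$.

\textbf{Memorization of inputs.} We find the least mutual information between an interpolator and its design matrix.

\section{Main Result}\label{sec:main}

\begin{assumptions}\label{as}
\begin{enumerate}
\item The vector $a$ has a Lebesgue density. For a constant $L$ and all unit vectors $v$, $\E(a^Tv)^4\le L$ and $\E\log^2|a^Tv|\le L$.
\item The noise entries are i.i.d.\ and centered, with variance $\sigma^2$ and a fixed bounded density $\varphi$. We write $h=-\int\varphi\log\varphi$, which is finite.
\item $\eta_d:=\sup_{\|C\|\le1}\frac1d\,\E|a^TCa-\tr C|\to0$.
\item $d/n\to\kappa\in(1,\infty)$.
\end{enumerate}
\end{assumptions}

\begin{theorem}[The floor]\label{thm:floor}
Under Assumptions \ref{as} there is a deterministic sequence $\epsilon_d\to0$, depending only on $n$, $\varphi$ and the law of $a$, with the following property. For every mirror $g$ and all $R$, $w_*$ and $w_0$,
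\[
e_\infty\ \ge\ \frac{\kappa}{\kappa-1}\,\sigma^2-\epsilon_d\qquad\text{almost surely.}
\]
\end{theorem}

The next theorem needs no proportionality between $n$ and $d$. Define
\[
\gamma_k=\sup_{\operatorname{rank}\Pi=k}\E\log\frac{k}{\|\Pi a\|^2},\qquad \Gamma=\sum_{k=1}^n\gamma_k .
\]

\begin{theorem}[Arbitrary overparametrization]\label{thm:free}
Let $n<d$ and assume parts (1) and (2) of Assumptions \ref{as}. For every mirror and all $R$, $w_*$ and $w_0$, almost surely
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Te_t\ \ge\ \frac1{2\pi}\exp\Bigl(2h-1-\frac{2\Gamma}n\Bigr).
\]
For centered Gaussian rows and Gaussian noise, the right-hand side is at least $\sigma^2\exp\bigl(-4(1+\log n)/n\bigr)$.
\end{theorem}

The sharp constant in Theorem \ref{thm:floor} comes from a statement about a single batch.

\begin{theorem}[Interpolators memorize their inputs]\label{thm:mem}
Under Assumptions \ref{as}, let $v=v_d$ be any random vectors with $X_1v=y_1$ almost surely, where $w_*$ is deterministic. Then
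\[
\liminf_{d\to\infty}\frac{I(v;X_1)}n\ \ge\ I_\star:=\frac12\log(2\pi\sigma^2)-h+\frac\kappa2\log\frac\kappa{\kappa-1}.
\]
\end{theorem}

For Gaussian noise, $I_\star=\frac12\bigl(\kappa\log\frac\kappa{\kappa-1}-1\bigr)>0$. The first two remarks below are proved in Appendix \ref{app:rem}.

\begin{remark}[Sharpness]\label{rem:sharp}
Suppose also that $\E(k/\|\Pi a\|^2)^2=O(1)$, uniformly over projections of rank $k=d-n+1$. This holds for Gaussian rows. Then the mirror $g(w)=w^TRw$ gives $\E e_\infty\le e_\star+o(1)$, and some interpolator has $I(v;X_1)\le n(I_\star+o(1))$. The constants in Theorems \ref{thm:floor} and \ref{thm:mem} are therefore optimal.
\end{remark}

\begin{remark}[Long transients]\label{rem:trans}
Take $g(w)=\|R^{1/2}(w-w_*)\|^p$, and fix $w_0$, the batches and $t$. Then
\[
\limsup_{p\to\infty}e_t\le\max\{e_0,b_1,\dots,b_t\},
\]
where $b_s$ is the least error of any interpolator of batch $s$. For Gaussian rows, $b_s\to\sigma^2/(\kappa-1)$ in probability. So no fixed number of rounds reveals the floor for all mirrors.
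\end{remark}

\begin{remark}[Examples]
Parts (1) and (3) of Assumptions \ref{as} hold when $a$ has i.i.d.\ standardized coordinates with a fixed bounded density and a finite fourth moment, since the marginals then have uniformly bounded densities \cite{rudelson}. They also hold for all isotropic log-concave $a$, by the thin-shell theorem \cite{klartag} applied to projections.
\end{remark}

\section{Applications: Transfer Learning}\label{sec:app}

\subsection{How long does a good pretrained model last?}

We take the white perturbation model of \cite{ghane}, with a Gaussian perturbation and an arbitrary center $\bar w$. If $\bar w=w_*$, then $e_a$ is the expected error of the pretrained model.

\begin{theorem}\label{thm:time}
Under Assumptions \ref{as} there is a sequence $\epsilon_d\to0$, depending only on $n$, $\varphi$ and the law of $a$, with the following property. Let $g\in C^2$ satisfy $M\preceq\nabla^2g\preceq KM$ everywhere, for some matrix $M\succ0$ and some $K\ge1$. Let $w_0=\bar w+R^{-1/2}\xi$ with $\xi\sim\N(0,\frac{e_a}d\Id)$. Whenever $\E e_0,\dots,\E e_T$ are finite,
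\[
\sum_{t=0}^{T-1}\Bigl(\log\frac{e_\star}{\E e_t}-\epsilon_d\Bigr)\ \le\ \frac dn\log\frac{K^2\,\E e_T}{e_a}.
\]
\end{theorem}

Thus the expected error can stay below $e_\star/2$ for at most $(\kappa+o(1))\log_2(K^2e_\star/e_a)$ rounds. Better pretraining and a steeper mirror each extend this period only logarithmically. For SGD we have $K=1$ for every covariance.

\subsection{Warm starts and benign overfitting}

Let the rows and the noise be Gaussian, with $d=n^2$ and $R=\operatorname{diag}(1,1/d,\dots,1/d)$. Let $w_*$ be the first basis vector and $w_0=0$. This is a benign case of \cite{bartlett}: one round of SGD gives $e_1\to0$ in probability as $n\to\infty$. A learner who restarts from $w_0$ for each batch has this vanishing error in every round. By Theorem \ref{thm:free}, a learner who keeps the weights has average error at least $(1-o(1))\sigma^2$, whichever mirror is used. A disadvantage of warm starts has also been observed in neural networks \cite{ash}, although our theorems do not cover that setting.

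\section{Conclusion and future work}\label{sec:con}

The best long-run error of repeated interpolation by mirror descent is $\frac{\kappa}{\kappa-1}\sigma^2$. It exceeds the best one-round error by exactly one noise variance, and a quadratic mirror attains it. Our argument does not give a rate for $\epsilon_d$, and it excludes discrete designs. It would be interesting to find the corresponding floor for the classification error, and for nonlinear models.

\appendix

\section{Proof of Theorems \ref{thm:floor}, \ref{thm:free} and \ref{thm:time}}

In all appendices we replace $w$ by $R^{1/2}(w-w_*)$ and $x$ by $a$. This turns \eqref{eq:round} into the same iteration for another mirror. We may therefore assume
\[
R=\Id,\qquad w_*=0,\qquad y=z,\qquad e=\|w\|^2 .
\]
A generic batch is $(X,y)$, with rows $x_1,\dots,x_n$. Since the rows have a density, $X$ has full rank almost surely. We write $\varphi(y)=\prod_i\varphi(y_i)$, and $Q_j$ is the projection onto $\{x_1,\dots,x_j\}^\perp$. In this appendix every $o(\cdot)$ term is uniform over mirrors and over laws of the weights. We use Theorem \ref{thm:mem} and the two lemmas of Appendix \ref{app:lem}, whose proofs do not depend on this appendix.

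\subsection{A round is an involution}

We describe the weights by the Minty coordinate $u=w+\nabla g(w)$. The map $w\mapsto u$ is a homeomorphism of $\R^d$. Its inverse $W$ is the proximal map of $g$, which is the $1$-Lipschitz gradient of a convex function. Put $Z(u)=u-W(u)=\nabla g(W(u))$.

At almost every $u$, the derivative $A=DW(u)$ exists and has the form $V\operatorname{diag}(\alpha)V^T$, with $V$ orthogonal and $\alpha\in[0,1]^d$. For $S\subset\{1,\dots,d\}$ of size $n$, let $V_S$ consist of the columns of $V$ indexed by $S$. Define
\[
c_S=\prod_{j\in S}\alpha_j\prod_{j\notin S}(1-\alpha_j),\qquad
c(u)=\sum_{|S|=n}c_S,\qquad
\mathcal J(u,X)=\sum_{|S|=n}c_S\det(XV_S)^2 .
\]
On the exceptional null set put $c=\mathcal J=0$. Where $c(u)>0$, let
\[
J(u,X)=\frac{\mathcal J(u,X)}{n!\,c(u)} .
\]
This is a convex combination of the functions $\det(XV_S)^2/n!$.

\begin{lemma}\label{lem:inv}
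Fix $X$ of full rank, and let $u'$ be the result of a round from $u$ with labels $y$. The map $\iota_X(u,y)=(u',XW(u))$ is a continuous involution of $\R^d\times\R^n$. It preserves the measure $\mathcal J(u,X)\,du\,dy$.
\end{lemma}

\begin{proof}
Let the columns of $B$ be an orthonormal basis of $\ker X$, and put
\[
\Psi_X(u)=\bigl(XW(u),\,B^TZ(u)\bigr)\in\R^n\times\R^{d-n}.
\]
This map is Lipschitz. If $\Psi_X(u_1)=\Psi_X(u_2)$, then $W(u_1)-W(u_2)$ is orthogonal to $Z(u_1)-Z(u_2)$, and strict convexity gives $u_1=u_2$. So $\Psi_X$ is injective, and its inverse is continuous by invariance of domain.

The optimality conditions for \eqref{eq:round} say that $\Psi_X(u')=(y,B^TZ(u))$. In the coordinates $(\Psi_X(u),y)$, the map $\iota_X$ is therefore the exchange of the first and last blocks. This exchange is an involution, and it preserves Lebesgue measure on the range of the coordinates. By the area formula, $\iota_X$ preserves $|\det D\Psi_X(u)|\,du\,dy$.

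It remains to compute the determinant. Suppose $A\prec\Id$, and multiply $D\Psi_X$ on the right by $(\Id-A)^{-1}[X^T\ B]$. The product is block triangular, with diagonal blocks $XA(\Id-A)^{-1}X^T$ and $\Id$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:jac}
|\det D\Psi_X(u)|=\mathcal J(u,X)\big/\sqrt{\det XX^T}.
\end{equation}
By continuity in $\alpha$, this holds for all $0\preceq A\preceq\Id$.
\end{proof}

Call a law $\pi$ of $u$ \emph{regular} if it has a density with respect to $c(u)\,du$, and denote that density by $\phi_\pi$.

\begin{lemma}\label{lem:reg}
For every initial law, the law of $u'$ is regular.
\end{lemma}

\begin{proof}
Fix $u$ and a Borel set $N$ with $\int_Nc=0$. We have $Z(u')-Z(u)=X^T\lambda$ for some $\lambda\in\R^n$. Almost surely $y\ne XW(u)$, and then $\lambda\neq0$. It suffices to show that, for each $j$, the event $\{u'\in N,\ \lambda_j\ne0\}$ has probability zero given the rows other than $x_j$.

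With those rows fixed, the equations
\[
X^T\lambda=Z(u')-Z(u),\qquad y=XW(u')
\]
define $(x_j,y)=F(u',\lambda)$. The map $F$ is locally Lipschitz on the open subset of $\R^{d+n}$ where $\lambda_j\ne0$ and the resulting $X$ has full rank.

For almost every $u'\in N$, the derivative $A$ exists and $\mathcal J(u',\cdot)\equiv0$. By \eqref{eq:jac}, there are then $\dot u\ne0$ and $\dot\lambda$ with $XA\dot u=0$ and $(\Id-A)\dot u=X^T\dot\lambda$. Differentiating the two equations in the direction $(\dot u,\dot\lambda)$ gives $\lambda_j\dot x_j=0$, and then $\dot y=0$. Hence $\det DF=0$ almost everywhere on $\{u'\in N\}$. By the area formula the image of this set is null. Since $(x_j,y)$ has a density, the claim follows.
\end{proof}

\subsection{The entropy balance}

Let $u$ have a regular law $\pi$ and be independent of the batch. Let $\pi'$ be the law of $u'$, and put
\[
w=W(u),\qquad e=\|w\|^2,\qquad \hat y=Xw,\qquad \Delta=\log\phi_\pi(u)-\log\phi_{\pi'}(u').
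\]
The mean of $\Delta$ is the entropy gained by the weights in one round.

\begin{lemma}\label{lem:bal}
Let $q(\cdot\mid X)$ be a positive probability density on $\R^n$ with $\E\log^-q(\hat y\mid X)<\infty$. Then the negative part of $\Delta$ is integrable, and
\begin{equation}\label{eq:bal}
\E\Delta\ \ge\ nh+\E\log q(\hat y\mid X)+I(u';X)-\E\log J(u',X)-\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:det}, $J(u,X)>0$ almost surely. Given $X$, the pair $(u,y)$ thus has density $\phi_\pi(u)\varphi(y)/(n!\,J(u,X))$ with respect to the invariant measure of Lemma \ref{lem:inv}. The density of its image $(u',\hat y)$ takes the same value at the image point.

Compare the law of $(u',\hat y,X)$ with the law under which $u'\sim\pi'$ and $X$ are independent and $\hat y$ is drawn from $q(\cdot\mid X)$. At the sample point the likelihood ratio is
\[
\ell=\exp(\Delta)\,\frac{\varphi(y)\,J(u',X)}{q(\hat y\mid X)\,J(u,X)} .
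\]
The mean of $\log\ell$ is a relative entropy. Discarding $\hat y$ shows that it is at least $I(u';X)$. Now write
\[
\Delta=\log\ell-\log\varphi(y)+\log q(\hat y\mid X)-\log J(u',X)+\log J(u,X).
\]
Each of the five terms has an integrable negative part. For the fourth, use $J\le\det XX^T\le\prod_i\|x_i\|^2$. For the fifth, use Lemma \ref{lem:det} conditionally on $u$, which also gives $\E\log J(u,X)\ge-\Gamma$. Taking expectations proves \eqref{eq:bal}.
\end{proof}

\begin{proposition}\label{prop:prod}
Under Assumptions \ref{as}, for every mirror and every regular $\pi$,
\begin{align}
\E\Delta&\ge\frac n2\Bigl(\log\frac{e_\star}{\E e}-o(1)\Bigr)&&\text{if }\E e<\infty,\label{eq:proda}\\
\E\Delta&\ge\frac n2\Bigl(\E\log\frac{e_\star}{e}-o(1)\Bigr)-\E|\log e|&&\text{if }\E|\log e|<\infty.\label{eq:prodb}
\end{align}
In both cases the negative part of $\Delta$ is integrable.
\end{proposition}

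\begin{proof}
We first bound the terms of \eqref{eq:bal} that involve $u'$. Fix $p,M>1$, and let $\Theta_M$ be as in Lemma \ref{lem:det}. Apply the Donsker--Varadhan inequality to $p\log(J(u',X)/\Theta_M)$, comparing the joint law of $(u',X)$ with the product of its marginals. Lemma \ref{lem:det} gives
\[
\E\log J(u',X)\le\tfrac1p\,I(u';X)+o(n)+2\sqrt{dn/M}.
\]
The vector $W(u')$ interpolates the batch. Theorem \ref{thm:mem} holds for every sequence of interpolators, so $I(u';X)\ge nI_\star-o(n)$ uniformly. Also $\Gamma=o(n)$. Letting $p$ and $M$ tend to infinity slowly, we obtain
\begin{equation}\label{eq:half}
\E\Delta\ge\frac n2\Bigl(\log(2\pi\sigma^2)+\kappa\log\frac\kappa{\kappa-1}-o(1)\Bigr)+\E\log q(\hat y\mid X).
\end{equation}

Next we choose $q$. For $b>0$, let $q_b(\cdot\mid X)$ be the law under which $\hat y_i$, given $\hat y_{<i}$, is Gaussian with mean $x_i^TX_{<i}^+\hat y_{<i}$ and variance $b(1-\frac{i-1}d)$. At $\hat y=Xw$ the $i$th residual is $x_i^TQ_{i-1}w$. By Lemma \ref{lem:proj}, its second moment given $w$ is at most $(1+o(1))(1-\frac{i-1}d)\,e$. Moreover,
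\begin{equation}\label{eq:riemann}
\frac1n\sum_{j=0}^{n-1}\log\Bigl(1-\frac jd\Bigr)\to(\kappa-1)\log\frac\kappa{\kappa-1}-1 .
\end{equation}
Consequently
\[
\E\bigl[-\log q_b(\hat y\mid X)\bigm|w\bigr]\le\frac n2\Bigl(\log(2\pi b)+(\kappa-1)\log\frac\kappa{\kappa-1}-1+(1+o(1))\frac eb+o(1)\Bigr).
\]
Taking $q=q_b$ with $b=\E e$ in \eqref{eq:half} proves \eqref{eq:proda}.

For \eqref{eq:prodb}, let $q$ be the mixture of the densities $q_{\exp(j/n)}$, $j\in\mathbb Z$, with weights proportional to $\exp(-|j|/n)$. The normalizing sum is at most $3n$. Given $w$, keep only the term $j=\lceil n\log e\rceil$. With $b=\exp(j/n)$ we have $e\le b\le e\exp(1/n)$ and
\[
-\log q\le-\log q_b+\log(3n)+|\log e|+1 .
\]
Substituting in \eqref{eq:half} proves \eqref{eq:prodb}. Both choices of $q$ satisfy the integrability hypothesis of Lemma \ref{lem:bal}, by the same bounds on the residuals.
\end{proof}

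\subsection{Proof of Theorems \ref{thm:floor} and \ref{thm:free}}

\emph{Stationary laws.} Let $\pi$ be stationary. It is regular by Lemma \ref{lem:reg}. Now $\Delta=\psi(u)-\psi(u')$ with $\psi=\log\phi_\pi$, and $u,u'$ have the same law. Truncating $\psi$ at $\pm k$ gives a bounded difference with mean zero. As $k\to\infty$, its positive and negative parts increase to those of $\Delta$. Hence $\E\Delta=0$ whenever the negative part of $\Delta$ is integrable.

Every interpolator $v$ satisfies $\|v\|\ge|y_1|/\|x_1\|$. Therefore
\begin{equation}\label{eq:U}
\log^-\|v\|^2\le U:=\log^-(y_1^2)+\log(1+\|x_1\|^2),\qquad \E U=O(\log d).
\end{equation}
Suppose $\E_\pi\log^+e<\infty$. By stationarity $\E|\log e|\le\E\log e+2\E U$. So \eqref{eq:prodb} gives $(1+\frac2n)\E\log e\ge\log e_\star-o(1)$, that is,
\begin{equation}\label{eq:stat1}
\E_\pi\log e\ge\log e_\star-o(1).
\end{equation}

In the setting of Theorem \ref{thm:free}, suppose $b=\E_\pi e<\infty$. Apply Lemma \ref{lem:bal} with $q=\N(0,b\,\Id)$, for which $\E\log q=-\frac n2(1+\log(2\pi b))$. Since $\E_XJ(u,X)=1$, the Donsker--Varadhan inequality gives $\E\log J(u',X)\le I(u';X)$. Hence $0\ge nh-\frac n2(1+\log(2\pi b))-\Gamma$, or
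\begin{equation}\label{eq:stat2}
\E_\pi e\ge\frac1{2\pi}\exp\Bigl(2h-1-\frac{2\Gamma}n\Bigr).
\end{equation}

\emph{Trajectories.} By Lemma \ref{lem:inv}, the transition operator $\mathsf P$ of the chain $(w_t)$ preserves bounded continuous functions. Let $\pi_T=\frac1T\sum_{t\le T}\delta_{w_t}$. The following two statements hold almost surely.
\begin{itemize}
\item For all $f$ in a countable dense subset of $C_c(\R^d)$, we have $\pi_T(f-\mathsf Pf)\to0$. This is the strong law for bounded martingale differences. Hence every weak limit point of $(\pi_T)$ is stationary.
\item The function $\log^-e$ is uniformly integrable under $(\pi_T)$. This follows from \eqref{eq:U} and the strong law for the i.i.d.\ variables $U_t\mathbf 1\{U_t>k\}$, $k\in\mathbb N$.
\end{itemize}
Fix such a trajectory with $e_\infty<\infty$, and take a subsequence along which $\pi_T(\log e)\to\log e_\infty$. Along it $\pi_T(\log^+e)$ is bounded, so it is tight. Any limit point $\pi$ is stationary and satisfies $\pi(\log^+e)<\infty$ and $\pi(\log e)\le\log e_\infty$. Now \eqref{eq:stat1} proves Theorem \ref{thm:floor}. The same argument with $e$ in place of $\log e$, together with \eqref{eq:stat2}, proves the first claim of Theorem \ref{thm:free}.

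For Gaussian noise, $\exp(2h-1)=2\pi\sigma^2$. For Gaussian rows, $\gamma_k=\log(k/2)-\psi_0(k/2)\le2/k$, where $\psi_0$ is the digamma function. Thus $\Gamma\le2(1+\log n)$, which gives the second claim. \qed

\subsection{Proof of Theorem \ref{thm:time}}

Whitening preserves the hypothesis on $\nabla^2g$, with a different $M$. Here $A=(\Id+\nabla^2g)^{-1}$ and $du=\det(\Id+\nabla^2g)\,dw$. It follows that $c(u)\,du=\omega(w)\,dw$, where $\omega(w)$ is the elementary symmetric polynomial of degree $d-n$ in the eigenvalues of $\nabla^2g(w)$. By monotonicity of eigenvalues, $\omega>0$ and $\sup\omega/\inf\omega\le K^{d-n}$. In particular the initial law is regular.

Let $p_t$ be the Lebesgue density of $w_t$, and let $\Delta_t$ be the variable $\Delta$ for round $t$. The sum telescopes:
\[
\sum_{t=1}^T\Delta_t=\log p_0(w_0)-\log p_T(w_T)+\log\frac{\omega(w_T)}{\omega(w_0)} .
\]
A white Gaussian vector maximizes entropy for a given second moment. So the mean of the right-hand side is at most $\frac d2\log(\E e_T/e_a)+d\log K$. Applying \eqref{eq:proda} to each $\Delta_t$ finishes the proof. \qed

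\section{Proof of Theorem \ref{thm:mem}}

We use two published results.
\begin{enumerate}
\item[(E)] \cite[Theorem 1, eq.\ (1.6)]{elalaoui}, after \cite{eldan}. Let $v$ be a bounded random vector, let $\tau$ be uniform on $[\tau_0,2\tau_0]$, and let $G\sim\N(0,\Id)$, all independent. The conditional covariance $C$ of $v$ given $(\tau,\tau v+\sqrt\tau G)$ satisfies $\E\tr C^2\le\E\|v\|^2/\tau_0$.
\item[(Y)] \cite[Theorem 3.3 and statement (3)]{yaskov}. Suppose $\eta_d\to0$ and $k/d\to s\in(0,1)$. Then the spectral law of $X_{\le k}X_{\le k}^T/d$ converges weakly, in probability, to the Marchenko--Pastur law with ratio $s$. Also, if $y\in\R^k$ has i.i.d.\ centered entries from a fixed law with variance $\sigma^2$, then $(y^TCy-\sigma^2\tr C)/k\to0$ in probability for every sequence of deterministic $C\succeq0$ of bounded norm.
\end{enumerate}

Pass to a subsequence along which $I(v;X)/n$ converges to its lower limit, which we may assume finite. Let $i$ be uniform on $\{1,\dots,n\}$ and let $x$ be a fresh row, both independent of everything else. Put $F=(i,(x_j,y_j)_{j<i})$. The rows are independent and $y_j=x_j^Tv$, so the chain rule gives
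\begin{equation}\label{eq:chain}
\frac1nI(v;X)=\frac1n\sum_{j=1}^nI(x_j;v,x_{<j})=I(x_i;v,F).
\end{equation}
We bound the right-hand side by comparing the training prediction $x_i^Tv=y_i$ with the test prediction $x^Tv$.

\subsection{Tightness}

For $b>1$, consider the event $\mathcal E=\{\|v\|>b^2,\ |x^Tv|\le b\}$. With the fresh row it has probability at most $L/\log^2b$. For any two laws, $P(\mathcal E)\log(1/P'(\mathcal E))\le\KL(P\|P')+\log2$. Since $I(x_i;v)$ is bounded by \eqref{eq:chain}, the same event with $x_i$ in place of $x$ has probability tending to zero as $b\to\infty$, uniformly in $d$. Also $\mathbb P(|x_i^Tv|>b)\le\sigma^2/b^2$. Hence $\|v\|$ is tight.

\subsection{Side information}

Let $B=B_d\ge1$ tend to infinity so slowly that
\begin{equation}\label{eq:slow}
B^6\exp(2B^4)\bigl(\eta_d^{1/2}+d^{-1/2}\bigr)\to0 .
\end{equation}
Take $\tau$ uniform on $[d/B^3,2d/B^3]$ and $G\sim\N(0,\Id)$, independent of everything else. Define
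\[
\bar v=v\,\mathbf 1\{\|v\|\le B\},\qquad \bar e=\frac{\lceil d\|\bar v\|^2\rceil}d,\qquad H=\tau\bar v+\sqrt\tau G,\qquad Y=(\bar e,\tau,H).
\]
By tightness, $\bar v=v$ with probability tending to one. The variable $\bar e$ takes at most $dB^2+2$ values, and the Gaussian channel carries at most $\E\tau\|\bar v\|^2/2$ nats. Thus
\begin{equation}\label{eq:cheap}
I(v;Y)\le\log(dB^2+2)+d/B=o(n).
\end{equation}
Put $m=\E[\bar v\mid F,Y]$ and $\bar r=\|m\|^2$, so that $\bar r\le\bar e$.

\begin{lemma}\label{lem:clt}
The L\'evy distance between $\N(0,\bar e-\bar r)$ and the conditional law of $x^T(\bar v-m)$ given $(F,Y,x)$ tends to zero in probability.
\end{lemma}

\begin{proof}
Let $\mu$ be the conditional law of $\bar v$ given $(F,\bar e)$. For $\theta\in\R^d$, let
\[
\mu_\theta(dv)\propto\exp\bigl(\theta^Tv-\tau\|v\|^2/2\bigr)\,\mu(dv),
\]
with mean $m(\theta)$ and covariance $C(\theta)$. The conditional law of $\bar v$ given $(F,Y,x)$ is $\mu_H$, and $m=m(H)$. Applying (E) conditionally gives $\E\tr C(H)^2\le B^5/d$. Define
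\[
\Phi(\theta)=|x^TC(\theta)x-\tr C(\theta)|+\|C(\theta)x\| .
\]
Split $C(H)$ spectrally at the level $\eta_d^{-1/2}/d$. The lower part contributes at most $\eta_d^{1/2}$ to the mean of the first term of $\Phi(H)$. The upper part has expected trace at most $B^5\eta_d^{1/2}$, so it contributes at most twice that amount. Also $\E\|C(H)x\|^2\le B^5/d$. Therefore
\begin{equation}\label{eq:Phi}
\E\Phi(H)\le3B^5\bigl(\eta_d^{1/2}+d^{-1/2}\bigr).
\end{equation}

We transfer this bound to $H+sx$ for $|s|\le1$. Put $\beta=x/\sqrt\tau$, so that replacing $H$ by $H+sx$ replaces $G$ by $G+s\beta$. Since $\E\|\beta\|^2\le B^3$, the event
\[
\mathcal G=\{\|\beta\|\le B^2,\ |\beta^TG|\le B^4\}
\]
has probability tending to one. On $\mathcal G$, the Gaussian density at $G$ is at most $\exp(2B^4)$ times the density at $G+s\beta$. A change of variables in $G$ gives
\[
\E\bigl[\mathbf 1_{\mathcal G}\,\Phi(H+sx)\bigr]\le\exp(2B^4)\,\E\Phi(H).
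\]
By \eqref{eq:slow} and \eqref{eq:Phi},
\begin{equation}\label{eq:line}
B\int_{-1}^1\Phi(H+sx)\,ds\to0\quad\text{in probability.}
\end{equation}

Let $\Lambda(s)=\log\int\exp(s\,x^T(v-m))\,\mu_H(dv)$. Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(s)=x^TC(H+sx)x$. Under $\mu$, the squared norm is within $1/d$ of $\bar e$ and the norm is at most $B$. Hence
\[
\bigl|\tr C(\theta)-\bar e+\|m(\theta)\|^2\bigr|\le\frac1d,\qquad
\Bigl|\frac d{ds}\|m(H+sx)\|^2\Bigr|\le2B\,\|C(H+sx)x\| .
\]
With \eqref{eq:line}, these bounds show that $\int_{-1}^1|\Lambda''(s)-(\bar e-\bar r)|\,ds\to0$ in probability. So $\Lambda(s)-s^2(\bar e-\bar r)/2\to0$ uniformly on $[-1,1]$, in probability. Since $\bar e-\bar r$ is tight, the continuity theorem for moment generating functions proves the lemma.
\end{proof}

\subsection{Passing to the limit}

Put $\delta=1/\kappa$. Along a further subsequence, $(x^Tm,\bar r,\bar e,i/d)$ converges in law to some $(\xi,r,e,s)$ with $0\le r\le e$. The limit has three properties.
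\begin{enumerate}
\item[(a)] The variable $s$ is uniform on $[0,\delta]$ and independent of $e$. Indeed, $i$ is independent of $v$.
\item[(b)] $\E[\xi^2\mid r,e,s]=r$. Given $(F,Y)$, the variable $x^Tm$ has second moment $\bar r$ and fourth moment at most $L\bar r^2$. The identity therefore passes to the limit against compactly supported continuous functions of $(r,e,s)$.
\item[(c)] $r\ge r_s:=\sigma^2s/(1-s)$ almost surely.
\end{enumerate}
To prove (c), fix $s_0\in(0,\delta)$ and let $k=\lfloor s_0d\rfloor$. On $\{\bar e>0\}$ we have $\bar v=v$, so $x_j^Tm=y_j$ for all $j<i$. This event has probability tending to one, because $v\neq0$ almost surely. If moreover $i/d>s_0$, then for every $\rho>0$,
\[
\bar r\ \ge\ y_{\le k}^T(X_{\le k}X_{\le k}^T)^{-1}y_{\le k}\ \ge\ \frac1d\,y_{\le k}^T\Bigl(\frac{X_{\le k}X_{\le k}^T}d+\rho\,\Id\Bigr)^{-1}y_{\le k}.
\]
By (Y) and the independence of $X$ and $y$, the right-hand side converges in probability to $\sigma^2s_0\int(t+\rho)^{-1}\nu(dt)$, where $\nu$ is the Marchenko--Pastur law with ratio $s_0$. Since $\int t^{-1}\nu(dt)=1/(1-s_0)$, this limit tends to $r_{s_0}$ as $\rho\downarrow0$. The portmanteau theorem gives $\mathbb P(s>s_0,\ r<r_{s_0})=0$. Taking all rational $s_0$ proves (c).

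Let $P_d$ and $P'_d$ be the laws of
\[
(y_i,\ x_i^Tm,\ \bar r,\ \bar e,\ i/d)\qquad\text{and}\qquad(x^Tv,\ x^Tm,\ \bar r,\ \bar e,\ i/d).
\]
These vectors are the same function of $(x_i,v,F,Y)$ and of $(x,v,F,Y)$. Since $Y$ is generated from $v$ with independent randomness, \eqref{eq:chain} and data processing give
\[
\frac1nI(v;X)=I(x_i;v,F,Y)\ge\KL(P_d\|P'_d).
\]

We identify the limits of both laws. By the chain rule and \eqref{eq:cheap},
\[
I\bigl((x_i,y_i);(F,Y)\bigr)=\tfrac1nI\bigl((X,y);Y\bigr)\le\tfrac1nI(v;Y)\to0 .
\]
Pinsker's inequality and the independence of $y_i$ and $x_i$ show that $P_d$ converges to the product of $\varphi$ with the law of $(\xi,r,e,s)$. By Lemma \ref{lem:clt}, $P'_d$ converges to the law with the same last four coordinates and a first coordinate that is conditionally $\N(\xi,e-r)$. Relative entropy is jointly lower semicontinuous, so
\[
\lim\frac{I(v;X)}n\ \ge\ \E\,\KL\bigl(\varphi\,\|\,\N(\xi,e-r)\bigr).
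\]
In particular $e>r$ almost surely. The integrand is nonnegative and equals
\[
-h+\frac12\log\bigl(2\pi(e-r)\bigr)+\frac{\sigma^2+\xi^2}{2(e-r)} .
\]
Using (b), we obtain
\begin{equation}\label{eq:limit}
\lim\frac{I(v;X)}n\ge-h+\frac12\log(2\pi)+\frac12\E f(e,r),\qquad f(e,r)=\log(e-r)+\frac{\sigma^2+r}{e-r}.
\end{equation}

\subsection{The scalar optimization}

We have $\partial_rf=(\sigma^2+r)/(e-r)^2>0$, so (c) gives $f(e,r)\ge f(e,r_s)$. By (a) and (c), $e\ge r_\delta$ almost surely. Since $(1-s)\frac{d}{ds}r_s=\sigma^2+r_s$,
\[
f(e,r_s)=-\frac d{ds}\bigl[(1-s)\log(e-r_s)\bigr],
\qquad\text{so}\qquad
\int_0^\delta f(e,r_s)\,ds=\log e-(1-\delta)\log(e-r_\delta).
\]
The last expression is minimized at $e=r_\delta/\delta=e_\star$, where it equals $\delta\log\sigma^2-\log(1-\delta)$. By (a),
\[
\E f(e,r)\ge\log\sigma^2+\kappa\log\frac\kappa{\kappa-1}.
\]
Substituting this in \eqref{eq:limit} proves the theorem. \qed

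\section{Proof of Remarks}\label{app:rem}

\subsection{Proof of Remark \ref{rem:sharp}}

The $i$th diagonal entry of $(XX^T)^{-1}$ is $\|\Pi x_i\|^{-2}$, where $\Pi$ projects onto the orthogonal complement of the other rows and has rank $k=d-n+1$. The ratio $k/\|\Pi x_i\|^2$ tends to one in probability and is bounded in $L^2$. Hence
\[
\E\|X^+y\|^2=\sigma^2\,\E\tr(XX^T)^{-1}\to\frac{\sigma^2}{\kappa-1}.
\]
In whitened coordinates the mirror is $\|w\|^2$, and a round maps $w$ to the orthogonal sum $Q_nw+X^+y$. For fixed $w_0$, Lemma \ref{lem:proj} gives
\[
\E e_t\le\Bigl(1-\frac1\kappa+o(1)\Bigr)\E e_{t-1}+\frac{\sigma^2}{\kappa-1}+o(1).
\]
So $\limsup_t\E e_t\le e_\star+o(1)$. The AM--GM inequality and Fatou's lemma give the same bound for $\E e_\infty$.

For the second claim take $v=X^+y+\sqrt{e_\star/d}\,Q_nG$, with an independent $G\sim\N(0,\Id)$. The information $I(v;X)$ is at most the mean relative entropy of the conditional law of $v$ given $X$ from $\N(0,\frac{e_\star}d\Id)$. That quantity equals
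\[
-nh+\frac12\E\log\det\frac{XX^T}d+\frac n2\log(2\pi e_\star)+\frac d{2e_\star}\E\|X^+y\|^2 .
\]
Gram--Schmidt gives $\E\det(XX^T/d)=\prod_{j<n}(1-j/d)$. By Jensen's inequality and \eqref{eq:riemann}, the display is at most $n(I_\star+o(1))$. \qed

\subsection{Proof of Remark \ref{rem:trans}}

Let $Q$ project onto $\ker X_t$. Then $e_t=b_t+\|Qw_t\|^2$, with $b_t=\|X_t^+y_t\|^2$. The optimality condition $Q\nabla g(w_t)=Q\nabla g(w_{t-1})$ gives $\|w_t\|^{p-2}\|Qw_t\|\le\|w_{t-1}\|^{p-1}$. Fix $\rho\in(0,1)$. Distinguishing whether $\|Qw_t\|\ge\rho\|w_t\|$ or not, we get
\[
e_t\le\max\Bigl\{\rho^{-2/(p-1)}e_{t-1},\ \frac{b_t}{1-\rho^2}\Bigr\}.
\]
Iterate, let $p\to\infty$, and then let $\rho\to0$. For Gaussian rows, $b_t$ has the law of $\|y\|^2/\chi^2_{d-n+1}$, which tends to $\sigma^2/(\kappa-1)$ in probability. \qed

\section{Lemmata on the design matrix}\label{app:lem}

\begin{lemma}\label{lem:det}
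Let $J(X)$ be a finite convex combination of functions $\det(XV)^2/n!$, where each $V\in\R^{d\times n}$ is deterministic with orthonormal columns.
\begin{enumerate}
\item Under part (1) of Assumptions \ref{as}, $\E J=1$, $\E\log^-J\le2n\sqrt L$ and $\E\log J\ge-\Gamma$.
\item For $M>1$ let $\Theta_M=\prod_{i=1}^n\bigl(1+\frac{\|x_i\|^2}{M(n-i+1)}\bigr)$. Then $\E\log\Theta_M\le2\sqrt{dn/M}$.
\item Under Assumptions \ref{as}, $\Gamma=o(n)$. For fixed $p,M>1$, we have $\log\E(J/\Theta_M)^p\le o(n)$ uniformly in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be a deterministic projection of rank $k$, and put $D=\|\Pi x\|^2/k$. Then
\begin{equation}\label{eq:D}
\E D=1,\qquad \E|D-1|\le\eta_d\,d/k,\qquad \E(\log^-D)^2\le4L .
\end{equation}
The last bound follows from $\log D\ge\frac1k\sum_j\log(x^Tv_j)^2$, where $(v_j)$ is an orthonormal basis of the range of $\Pi$.

Let $\Pi_i$ project onto $\operatorname{range}(V)\cap\{x_1,\dots,x_{i-1}\}^\perp$, which almost surely has dimension $n-i+1$. Gram--Schmidt gives
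\[
\frac{\det(XV)^2}{n!}=\prod_{i=1}^nD_i,\qquad D_i=\frac{\|\Pi_ix_i\|^2}{n-i+1}.
\]
Given the earlier rows, $D_i$ satisfies \eqref{eq:D} with $k=n-i+1$. This proves part 1 for a single $V$, and concavity of the logarithm extends it to convex combinations.

Part 2 follows from Jensen's inequality and $\log(1+t)\le\sqrt t$, since $\sum_{k\le n}\sqrt{d/(Mk)}\le2\sqrt{dn/M}$.

For part 3, note that only $o(n)$ indices satisfy $k\le\eta_d^{1/2}d$. For these, $\gamma_k\le2\sqrt L$. For the other indices $\E|D-1|\le\eta_d^{1/2}$. Since
\[
\log^-D\le2|D-1|+\mathbf 1\{D<1/2\}\log^-D,
\]
the Cauchy--Schwarz inequality gives $\gamma_k=o(1)$ uniformly over them. Thus $\Gamma=o(n)$.

Next, $\prod_iD_i\le\Theta_M\prod_i\min(D_i,M)$. The conditional mean of $\min(D_i,M)^p$ is at most $M^p$ for the first group of indices, and at most $1+pM^{p-1}\eta_d^{1/2}$ for the second. The product of these bounds is $\exp(o(n))$. Convexity of $t\mapsto t^p$ extends the estimate to convex combinations.
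\end{proof}

\begin{lemma}\label{lem:proj}
Under Assumptions \ref{as}, uniformly over deterministic $w$ and $j\le n$,
\[
\E\|Q_jw\|^2\le(1+o(1))\Bigl(1-\frac jd\Bigr)\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Condition on the first $j<n$ rows, and put $v=Q_jw$ and $x=x_{j+1}$. Then
\[
\|Q_{j+1}w\|^2=\|v\|^2-\frac{(x^Tv)^2}{\|Q_jx\|^2}.
\]
The event $\|Q_jx\|^2>d-j+\eta_d^{1/2}d$ has probability at most $\eta_d^{1/2}$. By the fourth moment bound, it contributes at most $L^{1/2}\eta_d^{1/4}\|v\|^2$ to $\E(x^Tv)^2=\|v\|^2$. Since $d-j\ge d-n=\Theta(d)$, there is a sequence $\epsilon\to0$, independent of $j$ and $w$, such that
\[
\E\|Q_{j+1}w\|^2\le\Bigl(1-\frac{1-\epsilon}{d-j}\Bigr)\E\|Q_jw\|^2 .
\]
The product of the first $j$ factors is at most $(1-j/d)\exp\bigl(\epsilon n/(d-n)\bigr)$.
\end{proof}

\end{document}
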